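\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\av}{\mathrm{sc}_{\mathrm{av}}}
\newcommand{\cc}{\mathrm{sc}_{\mathrm{cc}}}
\newcommand{\kav}{\kappa_{\mathrm{av}}}
\newcommand{\kcc}{\kappa_{\mathrm{cc}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Welfarism:\\ Optimal Asymptotic Tradeoffs Between\\ Utilitarian and Representation Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approval-based multiwinner rule is welfarist if its winners are exactly the committees that maximize some function of the voters' utilities. We determine, in the limit of large committee sizes, the best representation guarantee $r^*(u)$ that such a rule can combine with a utilitarian guarantee of $u$. Unrestricted rules reach $1-u$. We prove that $r^*(u)<1-u$ for all $0<u<1$, with no assumption of symmetry, monotonicity, or efficient computability. The curve $r^*$ is given by a variational formula. For $u\ge 0.36$ it equals $\int_0^1 s^{u/(1-u)}e^{s-1}\,ds$ and is attained by maximizing a weighted product of two Thiele scores; in particular, $r^*(1/2)=1/e$. As $u\to0$, the best welfarist rules give up a $(1+o(1))\,u\ln(1/u)$ fraction of the optimal representation, whereas unrestricted rules give up only $u$.
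\end{abstract}

\section{Introduction}

In an approval-based multiwinner election, every voter names the candidates she approves of, and a rule selects a committee of $k$ candidates. The utility of a voter is the number of committee members she approves of. Two natural goals pull in different directions. Approval Voting (AV) maximizes the sum of the utilities, and the Chamberlin--Courant rule (CC) maximizes the number of voters with positive utility. \citet{LS20} proposed to judge a rule by the fractions of these two optima that it secures in the worst case. They called these fractions the \emph{utilitarian guarantee} and the \emph{representation guarantee}.

The classical way to balance total utility against concern for the worst-off is to maximize a collective utility function \citep{Moulin88}. Rules of this form are called \emph{welfarist}. AV and CC are welfarist, and so are several of the compromises that Lackner and Skowron recommend: Proportional Approval Voting (PAV), its Sainte-Lagu\"e variant, and the $p$-Geometric rules. For each of these rules (with $p$ fixed), one of the two guarantees tends to zero as $k$ grows.

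Lackner and Skowron also describe a rule that does much better. Their $\alpha$-CC-AV fills an $\alpha$-fraction of the seats by CC and the other seats by AV, and its guarantees approach $1-\alpha$ and $\alpha$. However, this rule divides seats between the two goals and does not compare distributions of utility. Is there a collective utility function that does equally well? If not, how much can be gained by replacing the known functions with better ones? We show that there is no such function, and we find the exact asymptotic limit.

\subsection{Methodology}

We fix a utilitarian guarantee $u$ and ask for the best representation guarantee that a welfarist rule can add to it when $k$ is large. The function being maximized is arbitrary. It may depend on $k$, on the number of voters, and on their names. Our analysis has two parts.

\paragraph{Impossibility:} A utility vector does not reveal which candidates supply the utility. We place a given vector in an election where it violates one of the guarantees, and where its utility is spread evenly over all $k$ committee members. The rule has to prefer some other vector, but it cannot free seats for one goal without a proportional loss in the other. We then repeat the construction with the new vector. If the guarantees are too ambitious, this goes on forever within a finite set of vectors, so the rule's preferences contain a cycle.

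\paragraph{Matching rules:} One round of this construction is described by a linear operator. When the construction does not force a cycle, the same operators yield a collective utility function with the desired guarantees. This is why our two bounds meet.

\subsection{Contribution}

Table~\ref{tab:summary} illustrates our results. All of them concern the limit $k\to\infty$ for a fixed $u\in(0,1)$.

\begin{itemize}
\item We identify a curve $r^*$ such that welfarist rules can offer the guarantees $(u,r)$ if $r<r^*(u)$, and cannot if $r>r^*(u)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The curve is defined by a growth rate of products of explicit operators.

\item For every $u$ we have $0<r^*(u)<1-u$ (Theorem~\ref{thm:curve}). Thus welfarist rules can keep both guarantees constant, but they cannot match $\alpha$-CC-AV for any $0<\alpha<1$.

\item For $u\ge0.36$ we obtain $r^*(u)$ in closed form, together with a simple rule that attains it up to $O(1/k)$ (Theorems~\ref{thm:product} and~\ref{thm:curve}). The best value that a welfarist rule can guarantee for both criteria at once is $0.416\ldots$, compared with $1/2$ for unrestricted rules.

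\item Near CC, the loss $1-r^*(u)$ equals $u\ln(1/u)+O(u)$. It exceeds the loss of unrestricted rules by an unbounded factor as $u\to 0$.
\end{itemize}

\begin{table}
\centering
\begin{tabular}{lccccccc}
\toprule
utilitarian guarantee $u$ & 0.1 & 0.2 & 0.3 & 0.4 & 1/2 & 2/3 & 0.9\\
\midrule
unrestricted rules & 0.9 & 0.8 & 0.7 & 0.6 & 1/2 & 1/3 & 0.1\\
welfarist rules, lower & 0.703 & 0.555 & 0.479 & 0.425 & $1/e$ & $1-2/e$ & 0.092\\
welfarist rules, upper & 0.706 & 0.566 & 0.483 & 0.425 & $1/e$ & $1-2/e$ & 0.092\\
\bottomrule
\end{tabular}
\caption{The best asymptotic representation guarantee for a given utilitarian guarantee. The last two rows evaluate the bounds on $r^*(u)$ from Theorem~\ref{thm:curve} (decimals are rounded). The bounds coincide for $u\ge0.36$.}
\label{tab:summary}
\end{table}

\subsection{Related Work}

The two guarantees and the rule $\alpha$-CC-AV are due to \citet{LS20}. Later work has mostly asked what they cost in combination with proportionality. \citet{Elkind22} do so for justified representation, and \citet{BP24} for stronger axioms, including bounds for both guarantees at once. \citet{Skowron21} bounds the utilitarian guarantee of a broad class of Thiele methods, and \citet{Baychkov26} improves the bound for PAV. \citet{Kocot19} study the complexity of finding committees that score well under several ordinal rules. We know of no earlier bound for the class of all welfarist rules other than $u+r\le1$, which holds asymptotically for every rule.

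The closest work is that of \citet{PS20}, whose definition of welfarism we use. They show that no welfarist rule is laminar proportional or selects from the core. The idea of deriving contradictory preferences by realizing the same utility vector in different elections comes from their proofs. To obtain a tight quantitative bound, we use a long sequence of elections, each built in response to the rule's previous choice.

Our positive results use known tools from submodular maximization. Lemma~\ref{lem:round} is a form of the pipage rounding of \citet{AS04}. The Thiele score in Section~\ref{sec:explicit} and its analysis adapt the potential function of \citet{FW14}, which is the case $\gamma=0$ of our formula up to scaling. \citet{SVW17} add a linear function to that potential. We instead multiply the two, as in the bargaining solution of \citet{Nash50}, because the ratio between the two optima depends on the profile.

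\subsection{Structure of the Paper}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} defines $r^*$, states the two matching bounds, and proves the impossibility. Section~\ref{sec:explicit} gives an explicit rule and evaluates $r^*$. Section~\ref{sec:concl} lists open questions. All proofs omitted from the main text are in the appendix.

\section{Basic Definitions and Welfarist Rules}\label{sec:prelim}

Let $C$ be a finite set of candidates and $N$ a finite set of voters. A \emph{profile} $A$ gives each voter $i$ an approval set $A(i)\subseteq C$. We write $N(c)$ for the set of voters who approve $c$, and $N(X)=\bigcup_{c\in X}N(c)$. A \emph{committee} is a set $W\subseteq C$ of size $k$. Its \emph{utility vector} $w\in\{0,\dots,k\}^N$ has the entries $w_i=|A(i)\cap W|$. The AV-score and the CC-score of $W$ are
\[
\av(W)=\sum_{i\in N}w_i \qquad\text{and}\qquad \cc(W)=|N(W)|=|\{i\in N: w_i\ge1\}| .
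\]
A \emph{rule} $\mathcal R$ maps a profile $A$ and a size $k\le|C|$ to a nonempty set $\mathcal R(A,k)$ of winning committees.

\begin{definition}[\citealp{LS20}]
The \emph{utilitarian guarantee} and the \emph{representation guarantee} of $\mathcal R$ are
\[
\kav(k)=\inf_A\frac{\min_{W\in\mathcal R(A,k)}\av(W)}{\max_{|W|=k}\av(W)},\qquad
\kcc(k)=\inf_A\frac{\min_{W\in\mathcal R(A,k)}\cc(W)}{\max_{|W|=k}\cc(W)},
\]
where $A$ ranges over all profiles with at least $k$ candidates and at least one approval.
\end{definition}

\begin{definition}[\citealp{PS20}]
A rule $\mathcal R$ is \emph{welfarist} if for every $k$ there is a real-valued function $g_k$ on utility vectors such that $\mathcal R(A,k)$ is always the set of committees whose utility vector maximizes $g_k$.
\end{definition}

Thiele methods are the special case $g_k(w)=\sum_i f(w_i)$. Note that the guarantees apply to all tied winners. This matters, since a constant function followed by arbitrary tie-breaking can imitate any rule.

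\citet{LS20} show that $\alpha$-CC-AV has $\kav(k)\ge1-\alpha-1/k$ and $\kcc(k)\ge\alpha$. A variant of one of their profiles shows that no rule does asymptotically better.

\begin{example}
Let $\ell=\lceil\sqrt k\rceil$ voters approve the same $k$ candidates, and let $k$ further voters each approve one candidate of their own. A committee with $j$ of the common candidates achieves at most a $j/k+1/\ell$ fraction of the optimal AV-score, and at most an $(\ell+k-j)/k$ fraction of the optimal CC-score. Hence every rule has $\kav(k)+\kcc(k)\le1+O(1/\sqrt k)$.
\end{example}

\section{Worst-Case Guarantees of Welfarist Rules}\label{sec:main}

Throughout the paper, $y$ denotes a fraction of seats that is kept, and $h=1-y$ the fraction that is replaced. Fix $r\in(0,1)$. For $y\in(0,1)$ and a function $H\colon[0,1]\to\mathbb R$, let
\[
(T_yH)(s)=(1-sh)\,H(sy)+sh\,\frac{H(1)}{r}.
\]
The operator $T_y$ is linear and preserves pointwise inequalities.

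Informally, $H(s)$ is the number of voters represented by a random $s$-fraction of a committee. Suppose that a rival committee represents $H(1)/r$ voters, in disjoint groups of equal size, and that these include everyone represented so far. If approvals in the two committees are independent, then handing an $h$-fraction of the seats to the rival turns $H$ into $T_yH$. The next definition measures how fast representation can grow under such replacements, relative to the share of original seats that survive.

\begin{definition}\label{def:gamma}
Let $\id(s)=s$. For a sequence $\yy=(y_1,\dots,y_L)\in(0,1)^L$, let $t(\yy)=y_1\cdots y_L$ and $M_r(\yy)=(T_{y_L}\cdots T_{y_1}\id)(1)$. Define
\[
\Gamma(r)=\sup_{L\ge1,\ \yy\in(0,1)^L}\ \frac{\ln M_r(\yy)}{\ln(1/t(\yy))}.
\]
\end{definition}

We will twice use the following form of Bernoulli's inequality:
\begin{equation}\label{eq:bernoulli}
y+\frac{1-y}{v}\le y^{-(1-v)/v}\qquad\text{for all } y,v\in(0,1).
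\end{equation}

\begin{lemma}\label{lem:gamma}
We have $M_r(\yy)\ge t(\yy)$ for every $\yy$. The function $\Gamma$ is a continuous, strictly decreasing bijection from $(0,1)$ to $(0,\infty)$.
\end{lemma}

Consequently, the equation
\[
\Gamma\big(r^*(u)\big)=\frac{u}{1-u}
\]
defines a continuous, strictly decreasing function $r^*\colon(0,1)\to(0,1)$. Our two main theorems say that it is the boundary of what welfarist rules can achieve.

\begin{theorem}\label{thm:upper}
Let $u,r\in(0,1)$ with $r>r^*(u)$. For every sufficiently large $k$, no welfarist rule satisfies both $\kav(k)\ge u$ and $\kcc(k)\ge r$. This holds even if only profiles with $2k$ candidates are considered.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $u,r\in(0,1)$ with $r<r^*(u)$. There is a welfarist rule with $\kav(k)\ge u$ and $\kcc(k)\ge r$ for all sufficiently large $k$. The function it maximizes is symmetric, strictly increasing, and independent of $k$.
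\end{theorem}

In the rest of this section we prove Theorem~\ref{thm:upper}. We use a fixed electorate made of two disjoint groups $P$ and $Q$ with $|Q|=\lceil\sqrt k\rceil\,|P|$. The small group $P$ accounts for almost all of the AV-score, and the large group $Q$ for almost all of the CC-score. For a utility vector $w$, let
\[
a(w)=\frac1{k|P|}\sum_{i\in P}w_i\in[0,1],\qquad b(w)=\frac1{|Q|}\sum_{i\in Q}w_i .
\]
For $j=0,\dots,k$, let
\[
F_w(j/k)=\frac1{|Q|}\sum_{i\in Q}\left(1-\binom{k-j}{w_i}\Big/\binom{k}{w_i}\right),
\]
and extend $F_w$ to $[0,1]$ by linear interpolation. The $i$-th summand is the probability that a $j$-subset and a $w_i$-subset of a $k$-set intersect, when one of them is fixed and the other is uniformly random. So, for any committee with vector $w$, the value $F_w(j/k)$ is the average fraction of $Q$ represented by $j$ of its members. For $w_i\ge1$, the increments $\binom{k-j-1}{w_i-1}/\binom{k}{w_i}$ of the summand are nonnegative and nonincreasing in $j$. Hence $F_w$ is nondecreasing and concave, with $F_w(0)=0$ and slope $b(w)$ on $[0,1/k]$.

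The next lemma provides two elections for each vector $w$. The first tests the utilitarian guarantee and the second tests the representation guarantee.

\begin{lemma}\label{lem:profiles}
Let $\varepsilon\in(0,1)$ and $k\ge2/\varepsilon$, and let $|P|$ be sufficiently large in terms of $k$ and $\varepsilon$. Let $w\in\{0,\dots,k\}^{P\cup Q}$ satisfy $b(w)\le1$. In each of the following cases there is a profile with $2k$ candidates in which some committee has the vector $w$ and the stated properties hold.
\begin{enumerate}
\item[\textup{(U)}] Let $q\in[\varepsilon,1]$. The optimal AV-score is at least $(q-\varepsilon)k|P|$. For every committee with a vector $w'\ne w$ there is $y\in[0,1-1/k]$ with
\[
a(w')\le y\,a(w)+hq,\qquad b(w')\le y\,b(w)+h\varepsilon .
\]
\item[\textup{(R)}] Let $q\in[F_w(1)+\varepsilon,1]$. The optimal CC-score is at least $(q-\varepsilon)|Q|$. For every committee with a vector $w'\ne w$ we have $b(w')\le1$, and there is $y\in[0,1-1/k]$ with
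\[
a(w')\le y\,a(w)+h\varepsilon,\qquad F_{w'}(s)\le(1-sh)F_w(sy)+shq\quad\text{for all } s\in[0,1].
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\Gamma(r)<u/(1-u)$. By continuity, we can fix positive numbers $u'<u$, $r'<r$ and $\theta$ such that
\[
\beta:=\Gamma(r')<\theta<\gamma':=\frac{u'}{1-u'} .
\]
Choose $\delta\in(0,1)$ so small that
\begin{equation}\label{eq:delta}
\delta^{\theta}(2/\delta)^{\beta}\le r'\qquad\text{and}\qquad \delta\,(2/\delta^{\theta})^{1/\gamma'}\le u' .
\end{equation}
Let $\varepsilon=\frac14\delta^{1+\theta}\min(u-u',r-r')$, let $k\ge4/\varepsilon^2$, and fix $P$ and $Q$ as in Lemma~\ref{lem:profiles}. Then $|Q|\le\varepsilon k|P|$ and $|P|\le\varepsilon|Q|$. So a committee $W$ whose vector $w$ has $b(w)\le1$ satisfies
\begin{equation}\label{eq:scores}
\av(W)\le(a(w)+\varepsilon)\,k|P|\qquad\text{and}\qquad\cc(W)\le(F_w(1)+\varepsilon)\,|Q| .
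\end{equation}

Suppose that the rule maximizing $g_k$ has $\kav(k)\ge u$ and $\kcc(k)\ge r$. We construct a sequence of vectors. In each step we use Lemma~\ref{lem:profiles} to obtain a profile in which the current vector $w$ is available but violates one of the guarantees. The next vector is the vector $w'$ of a winning committee in this profile. Then $g_k(w')>g_k(w)$.

The steps are grouped into phases of two kinds. Within a phase, $t$ denotes the product of the values $y$ given by the lemma since the phase began. Initially $t=1$, and each step multiplies $t$ by at most $1-1/k$.

\medskip\noindent
\emph{Representation phase.} This phase starts at a vector with $b(w)\le\delta^\theta$ and continues while $t>\delta/2$. Let $y_1,\dots,y_j$ be the values so far, and let $H=\delta^\theta\,T_{y_j}\cdots T_{y_1}\id$, where the operators have the parameter $r'$. We maintain
\[
a(w)\le t+\varepsilon,\qquad b(w)\le1,\qquad\text{and, while the phase continues,}\quad F_w\le H .
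\]
These hold at the start, as $F_w(s)\le b(w)s$.

For the next step, let $q=H(1)/r'$. Lemma~\ref{lem:gamma} and Definition~\ref{def:gamma} give $\delta^\theta t\le H(1)\le\delta^\theta t^{-\beta}$. Together with \eqref{eq:delta}, this yields $\delta^{1+\theta}/2\le q\le1$. In particular $(r-r')q\ge2\varepsilon$, and so
\[
F_w(1)+\varepsilon\le r'q+\varepsilon<r(q-\varepsilon).
\]
Thus case (R) applies, and by \eqref{eq:scores} the vector $w$ violates the representation guarantee in the resulting profile. The next vector satisfies $a(w')\le y(t+\varepsilon)+h\varepsilon=yt+\varepsilon$ and $b(w')\le1$. If $y>0$, it also satisfies $F_{w'}\le T_yH$; if $y=0$, the phase ends. So the invariants are maintained. When the phase ends, we have $a(w)\le\delta/2+\varepsilon\le\delta$ and $b(w)\le1$.

\medskip\noindent
\emph{Utilitarian phase.} This phase starts at a vector with $a(w)\le\delta$ and $b(w)\le1$, and continues while $t>\delta^\theta/2$. We maintain
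\[
b(w)\le t+(1-t)\varepsilon\le1\qquad\text{and, while the phase continues,}\quad a(w)\le\delta\,t^{-1/\gamma'} .
\]
For the next step, let $q=\delta\,t^{-1/\gamma'}/u'$. By \eqref{eq:delta} we have $\delta\le q\le1$. Hence $(u-u')q\ge2\varepsilon$ and
\[
a(w)+\varepsilon\le u'q+\varepsilon<u(q-\varepsilon).
\]
By \eqref{eq:scores}, the vector $w$ violates the utilitarian guarantee in the profile of case (U). The next vector satisfies $b(w')\le yt+(1-yt)\varepsilon$. If $y>0$, then \eqref{eq:bernoulli} also gives
\[
a(w')\le\delta\,t^{-1/\gamma'}\Big(y+\frac h{u'}\Big)\le\delta\,(yt)^{-1/\gamma'} .
\]
So the invariants are maintained. When the phase ends, we have $b(w)\le\delta^\theta/2+\varepsilon\le\delta^\theta$.

\medskip
Every phase makes at least one step, and it ends at a vector from which a phase of the other kind can start. Beginning with $w=0$, we therefore obtain an infinite sequence along which $g_k$ strictly increases. This is impossible, because $\{0,\dots,k\}^{P\cup Q}$ is finite.
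\end{proof}

\section{Which Function Gives the Best Compromise?}\label{sec:explicit}

The rule behind Theorem~\ref{thm:lower} is built from a nearly optimal sequence in Definition~\ref{def:gamma}. We now give a more concrete rule, which turns out to be asymptotically optimal for $u\ge0.36$. In this section, let
\[
\gamma=\frac u{1-u},\qquad \rho(u)=\int_0^1s^\gamma e^{s-1}\,ds,\qquad f(j)=\int_0^1\big(1-(1-s)^j\big)s^{\gamma-1}e^{s-1}\,ds .
\]
The function $f$ is increasing, concave and bounded, and $f(0)=0$. One may think of $\sum_if(w_i)$ as a CC-score with some extra credit for voters who have spare representatives.

\begin{definition}
For $u\in(0,1)$, the \emph{$u$-Product rule} selects the committees that maximize
\[
\Big(\sum_{i\in N}w_i\Big)^{u}\Big(\sum_{i\in N}f(w_i)\Big)^{1-u}.
\]
\end{definition}

\begin{theorem}\label{thm:product}
For every fixed $u\in(0,1)$, the $u$-Product rule has $\kav(k)\ge u-O(1/k)$ and $\kcc(k)\ge\rho(u)-O(1/k)$.
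\end{theorem}

To compare $\rho(u)$ with $r^*(u)$, let $V(s)=\int_0^s\tau^\gamma e^{\tau-s}\,d\tau$. This function satisfies $V'(s)=s^\gamma-V(s)$ and $V(1)=\rho(u)$.

\begin{theorem}\label{thm:curve}
For every $u\in(0,1)$,
\begin{equation}\label{eq:bounds}
\max\left\{\rho(u),\ \sup_{0<y<1}\frac{(1-y)y^\gamma}{1-y^{2+\gamma}}\right\}\le r^*(u)\le\max_{0\le s\le1}\big(sV(s)+(1-s)s^\gamma\big)<1-u .
\end{equation}
If $\gamma+\rho(u)\ge1$, and in particular if $u\ge0.36$, then $r^*(u)=\rho(u)$. As $u\to0$, we have $r^*(u)=1-u\ln(1/u)+O(u)$.
\end{theorem}

\begin{proof}[Proof of the lower bounds]
Suppose that $\rho(u)>r^*(u)$. By continuity there are $u'<u$ and $r'<\rho(u)$ with $r'>r^*(u')$. For this pair, Theorem~\ref{thm:product} contradicts Theorem~\ref{thm:upper}. Next, a sequence of length one has $M_r(y)=y^2+(1-y)/r$. For $r=(1-y)y^\gamma/(1-y^{2+\gamma})$ this equals $y^{-\gamma}$. Hence $\Gamma(r)\ge\gamma$, that is, $r\le r^*(u)$.
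\end{proof}

\begin{proof}[Proof of the upper bounds]
For $s\in(0,1]$ we have $sV(s)<\int_0^s\tau^\gamma d\tau$ and $(1-s)s^\gamma\le\int_s^1\tau^\gamma d\tau$. The two integrals sum to $1/(1+\gamma)=1-u$, which proves the last inequality in \eqref{eq:bounds}.

We have $V''(s)=\gamma s^{\gamma-1}-s^\gamma+V(s)$. If $\gamma\ge1$, this is nonnegative on $(0,1]$. If $\gamma<1$, it is positive near $0$, and $(e^sV'')'=\gamma(\gamma-1)s^{\gamma-2}e^s<0$. In both cases there is $s_0\in(0,1]$ such that $V$ is convex on $[0,s_0]$ and concave on $[s_0,1]$. We can take $s_0=1$ whenever $V''(1)=\gamma+\rho(u)-1$ is nonnegative.

Let $U$ agree with $V$ on $[0,s_0]$ and with the tangent to $V$ at $s_0$ on $[s_0,1]$. Then $U$ is convex and differentiable. Moreover $U\ge V$ and $U'\ge V'\ge0$, so $U'(s)\ge s^\gamma-U(s)$. Let
\[
r=U(1)=s_0V(s_0)+(1-s_0)s_0^\gamma\in(0,1).
\]
We show that $\Gamma(r)\le\gamma$, which means that $r^*(u)\le r$.

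Let $H(s)=s^{-\gamma}U(s)$ and $H(0)=0$. Since $H(1)=r$, for $s\in(0,1]$ we obtain
\begin{align*}
(sy)^\gamma\,(T_yH)(s)&=U(sy)+(s-sy)\big((sy)^\gamma-U(sy)\big)\\
&\le U(sy)+(s-sy)\,U'(sy)\le U(s),
\end{align*}
where the last step uses convexity. Thus $T_yH\le y^{-\gamma}H$.

Next, $H(s)/s$ is nonincreasing. On $(0,s_0]$ it equals $\int_0^1\tau^\gamma e^{-s(1-\tau)}d\tau$. On $[s_0,1]$ its derivative has the sign of $sU'-(1+\gamma)U$, and this expression is nonpositive at $s_0$ and has the derivative $-\gamma U'\le0$. It follows that $\id\le H/r$. Applying the operators gives $M_r(\yy)\le t(\yy)^{-\gamma}H(1)/r=t(\yy)^{-\gamma}$ for every $\yy$, as required.
\end{proof}

\begin{proof}[Proof of the remaining claims]
If $\gamma+\rho(u)\ge1$, then $s_0=1$ and the bound just proved reads $r^*(u)\le V(1)=\rho(u)$. The sum $\gamma+\rho(u)$ increases with $\gamma$, because $|d\rho/d\gamma|<\int_0^1\ln(1/s)\,ds=1$. For $u=0.36$ we have $\gamma=0.5625$, and the first four terms of the series $\rho(u)=\sum_{j\ge0}1/\big(e\,j!\,(\gamma+j+1)\big)$ already exceed $0.44$.

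Finally, let $\gamma<1$. The choice $y=\gamma$ in \eqref{eq:bounds} gives $r^*(u)\ge(1-\gamma)\gamma^\gamma$. Conversely, $V(s)\le s^\gamma(1-e^{-s})$ implies for $s\in[0,1]$ that
\[
sV(s)+(1-s)s^\gamma\le s^\gamma(1-se^{-s})\le s^\gamma e^{-s/e}\le\gamma^\gamma .
\]
Since $\gamma=u+O(u^2)$, both bounds are $1-u\ln(1/u)+O(u)$.
\end{proof}

For example, $r^*(1/2)=1/e$, and $r^*(u)=u$ holds at $u=0.416\ldots$

For $u\ge0.36$, even a polynomial-time rule asymptotically beats all welfarist rules. Choosing $j$ candidates greedily for the CC-score achieves at least a $1-e^{-j/k}$ fraction of the optimum for size $k$ \citep{NWF78}. If we take $j=\lceil(1-u)k\rceil$ and fill the other seats by AV, we obtain the guarantees $u-1/k$ and $1-e^{u-1}$. On the other hand, integration by parts gives $\rho(u)=1-\E[e^{X-1}]$, where $X$ has the density $\gamma s^{\gamma-1}$ on $[0,1]$ and hence the mean $u$. By Jensen's inequality, $\rho(u)<1-e^{u-1}$.

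\section{Conclusions and Directions for Future Research}\label{sec:concl}

A well-chosen collective utility function keeps both guarantees constant, but no such function is as good as dividing the seats between AV and CC. The obstacle is the information that a utility vector omits. Indeed, the guarantees of $\alpha$-CC-AV can be obtained by maximizing first the best CC-score of $\lceil\alpha k\rceil$ committee members and then the AV-score. This objective depends only on the sets $A(i)\cap W$. The loss arises when only the sizes of these sets may be used.

Several questions remain. We have no closed form for $r^*(u)$ when $\gamma+\rho(u)<1$. Does it suffice to consider constant sequences in Definition~\ref{def:gamma}? Further, Theorem~\ref{thm:upper} needs large committees and electorates, and we have not tried to find the smallest ones for which a gap appears. Finally, one can ask how the curve changes when voters submit rankings, and what welfarist rules can guarantee if they must also be proportional.

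\begin{thebibliography}{13}

\bibitem[Ageev and Sviridenko(2004)]{AS04}
A.~Ageev and M.~Sviridenko.
Pipage rounding: A new method of constructing algorithms with proven performance guarantee.
\emph{Journal of Combinatorial Optimization}, 8(3):307--328, 2004.

\bibitem[Baychkov(2026)]{Baychkov26}
A.~Baychkov.
Beyond the limits of welfarism: An affordable proportional approval voting rule.
arXiv:2611.33521, 2026.

\bibitem[Brill and Peters(2024)]{BP24}
M.~Brill and J.~Peters.
Completing priceable committees: Utilitarian and representation guarantees for proportional multiwinner voting.
In \emph{Proceedings of AAAI}, 2024. arXiv:2312.08187.

\bibitem[Elkind et~al.(2022)]{Elkind22}
E.~Elkind, P.~Faliszewski, A.~Igarashi, P.~Manurangsi, U.~Schmidt-Kraepelin, and W.~Suksompong.
The price of justified representation.
In \emph{Proceedings of AAAI}, 2022.

\bibitem[Filmus and Ward(2014)]{FW14}
Y.~Filmus and J.~Ward.
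Monotone submodular maximization over a matroid via non-oblivious local search.
\emph{SIAM Journal on Computing}, 43(2):514--542, 2014.

\bibitem[Kocot et~al.(2019)]{Kocot19}
M.~Kocot, A.~Kolonko, E.~Elkind, P.~Faliszewski, and N.~Talmon.
Multigoal committee selection.
In \emph{Proceedings of IJCAI}, pages 385--391, 2019.

\bibitem[Lackner and Skowron(2020)]{LS20}
M.~Lackner and P.~Skowron.
Utilitarian welfare and representation guarantees of approval-based multiwinner rules.
\emph{Artificial Intelligence}, 288:103366, 2020. arXiv:1801.01527.

\bibitem[Moulin(1988)]{Moulin88}
H.~Moulin.
\emph{Axioms of Cooperative Decision Making}.
Cambridge University Press, 1988.

\bibitem[Nash(1950)]{Nash50}
J.~Nash.
The bargaining problem.
\emph{Econometrica}, 18(2):155--162, 1950.

\bibitem[Nemhauser et~al.(1978)]{NWF78}
G.~Nemhauser, L.~Wolsey, and M.~Fisher.
An analysis of approximations for maximizing submodular set functions---I.
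\emph{Mathematical Programming}, 14:265--294, 1978.

\bibitem[Peters and Skowron(2020)]{PS20}
D.~Peters and P.~Skowron.
Proportionality and the limits of welfarism.
In \emph{Proceedings of ACM EC}, 2020. arXiv:1911.11747.

\bibitem[Skowron(2021)]{Skowron21}
P.~Skowron.
Proportionality degree of multiwinner rules.
In \emph{Proceedings of ACM EC}, 2021. arXiv:1810.08799.

\bibitem[Sviridenko et~al.(2017)]{SVW17}
M.~Sviridenko, J.~Vondr\'ak, and J.~Ward.
Optimal approximation for submodular and supermodular optimization with bounded curvature.
\emph{Mathematics of Operations Research}, 42(4):1197--1218, 2017.

\end{thebibliography}

\appendix

\section{Proof Details from Section~\ref{sec:main}}

\subsection*{The Function $\Gamma$}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
We have $(T_y\id)(s)=(1-sh)sy+sh/r$. With \eqref{eq:bernoulli}, this gives
\[
y\cdot\id\le T_y\id\le(y+h/r)\cdot\id\le y^{-(1-r)/r}\cdot\id .
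\]
By induction, $t(\yy)\le M_r(\yy)\le t(\yy)^{-(1-r)/r}$. Hence $\Gamma(r)\le(1-r)/r$, so $\Gamma$ is finite. For sequences of length one we have $M_r(y)=y^2+(1-y)/r$. A small $y$ shows that $\Gamma(r)>0$, and $y=1/2$ shows that $\Gamma(r)\to\infty$ as $r\to0$.

For fixed $\yy$, the value $M_r(\yy)$ is a polynomial in $1/r$ with nonnegative coefficients. Its logarithm is therefore a convex function of $x=\ln(1/r)$, and so is the supremum $\Gamma$. Thus $\Gamma$ is a finite, positive, convex function of $x\in(0,\infty)$ that tends to $0$ as $x\to0$. Such a function is continuous and strictly increasing in $x$.
\end{proof}

\subsection*{The Two Elections}

\begin{proof}[Proof of Lemma~\ref{lem:profiles}]
Let $C=W\cup Z$, where $W$ and $Z$ are disjoint sets of size $k$. We draw a random profile, making all choices independently. Every voter $i$ approves a uniformly random $w_i$-subset of $W$, so $W$ has the vector $w$. The approvals in $Z$ are as follows.
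\begin{enumerate}
\item[(U)] A fixed set of $\lceil(q-\varepsilon)|P|\rceil$ voters from $P$ approves all of $Z$.
\item[(R)] Fix a set $Q'\subseteq Q$ of size $\lceil(q-\varepsilon)|Q|\rceil$ that contains the $F_w(1)|Q|$ voters $i\in Q$ with $w_i\ge1$. Every voter in $Q'$ approves one uniformly random member of $Z$.
\end{enumerate}
There are no other approvals. In both cases, the committee $Z$ has at least the score claimed for the optimum.

For each $X\subseteq C$, consider the three quantities
\[
\frac1{k|P|}\sum_{i\in P}|A(i)\cap X|,\qquad\frac1{|Q|}\sum_{i\in Q}|A(i)\cap X|,\qquad\frac{|N(X)\cap Q|}{|Q|}.
\]
Each is an average of at least $|P|$ independent random variables with values in $[0,k]$. Let $\eta=\varepsilon/(4k^2)$ and $|P|>3\cdot4^kk^2/\eta^2$; in particular $1/|P|\le\varepsilon/4$. By Chebyshev's inequality and the union bound, there is a profile in which all $3\cdot4^k$ quantities are within $\eta$ of their expectations. Fix such a profile.

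Let $W'$ be a committee with a vector $w'\ne w$. Then $W'\ne W$, so $h=|W'\cap Z|/k$ is at least $1/k$, and $\eta\le h\varepsilon/4$. Let $y=1-h$. In case (U), the first two quantities for $X=W'$ have expectation at most $y\,a(w)+h(q-\varepsilon+1/|P|)$ and $y\,b(w)$, respectively. This gives both claimed inequalities. In case (R), the first quantity has expectation $y\,a(w)$, which gives the bound on $a(w')$.

It remains to bound $F_{w'}$ and $b(w')$ in case (R). Let $s=j/k$ with $1\le j\le k$, and let $q'=|Q'|/|Q|\le q-3\varepsilon/4$. Consider a $j$-subset $X\subseteq W'$ and put $\xi=|X\cap Z|/k$. A voter in $Q'$ approves a member of $X\cap Z$ with probability $\xi$, independently of her approvals in $W$. Voters in $Q\setminus Q'$ approve nobody. So the third quantity for $X$ has expectation $\xi q'+(1-\xi)F_w(s-\xi)$. Averaging over a uniformly random $j$-subset $X$ of $W'$ gives
\[
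F_{w'}(s)\le\E\big[\xi q'+(1-\xi)F_w(s-\xi)\big]+\eta .
\]
Here $k\xi$ is hypergeometric, so $\E[\xi]=sh$ and $\operatorname{Var}(\xi)\le sh/k$. Let $\mu\in[0,b(w)]\subseteq[0,1]$ be the right derivative of $F_w$ at $sy=s-sh$. By concavity, $F_w(s-\xi)\le F_w(sy)-\mu(\xi-sh)$. Consequently,
\begin{align*}
F_{w'}(s)&\le shq'+(1-sh)F_w(sy)+\mu\operatorname{Var}(\xi)+\eta\\
&\le(1-sh)F_w(sy)+sh\Big(q'+\frac1k+\frac\varepsilon4\Big)\le(1-sh)F_w(sy)+shq,
\end{align*}
where we used $sh\ge1/k^2$ and $1/k\le\varepsilon/2$. The inequality also holds for $s=0$.

The product of a nonnegative, nonincreasing affine function and a nondecreasing concave function is concave. So the last expression is concave in $s$. Since $F_{w'}$ is linear between the points $j/k$, the inequality extends to all of $[0,1]$. Taking $s=1/k$ gives $b(w')\le y\,b(w)+hq\le1$.
\end{proof}

Some voters in these profiles approve nobody, as the model of \citet{LS20} allows. This can be avoided, at the cost of more candidates, by giving every voter a candidate whom only she approves. Replacing the private candidates in a committee by unused members of $Z$ lowers at most $k$ utilities, each by one. This lowers $a$, $b$ and $F$ by at most $k/|P|$, which the estimates above absorb when $|P|$ is large.

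\subsection*{The Matching Rule}

For $z\in[0,1]^C$ and $s\in[0,1]$, let
\[
\av(z)=\sum_{c\in C}z_c|N(c)|,\qquad H_z(s)=\sum_{i\in N}\Big(1-\prod_{c\in A(i)}(1-sz_c)\Big).
\]
We identify a set $W$ with its indicator vector $\one_W$. Thus $H_W(s)=\sum_i\big(1-(1-s)^{w_i}\big)$ depends only on the utility vector of $W$, and $H_W(1)=\cc(W)$. Each product above is convex in $s$, so $H_z$ is concave with $H_z(0)=0$. Therefore
\begin{equation}\label{eq:scale}
H_{yz}(s)=H_z(ys)\ge y\,H_z(s)\qquad\text{for all } y\in[0,1].
\end{equation}
We call $G$ a \emph{positive functional} if $G(H)$ is a nonempty finite sum of terms $\nu H(s)$ with $\nu>0$ and $s\in(0,1]$.

\begin{lemma}\label{lem:round}
Let $G$ be a positive functional, and let $z\in[0,1]^C$ satisfy $\sum_cz_c=k$. There is a committee $W'$ with
\[
\av(W')\ge(1-1/k)\,\av(z)\qquad\text{and}\qquad G(H_{W'})\ge(1-1/k)\,G(H_z).
\]
\end{lemma}

\begin{proof}
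Order the candidates by nonincreasing $|N(c)|$, and start from $z'=(1-1/k)z$. By \eqref{eq:scale}, it suffices to find a committee that is at least as good as $z'$ in both respects.

The entries of $z'$ sum to the integer $k-1$, so if one entry is fractional, then at least two are. Take the first two fractional entries, and move mass from one to the other until one of them becomes integral. Along this line, the value of $G$ is a quadratic polynomial with a nonnegative coefficient of the square. Hence one of the two directions does not decrease it, and we choose that direction. Repeating this yields a set $S$ of size $k-1$ with $G(H_S)\ge G(H_{z'})$. Let $W'$ consist of $S$ and the first candidate outside $S$. Then $G(H_{W'})\ge G(H_S)$.

Now consider a prefix of the order, and let $m$ be its mass under $z'$. As long as the prefix has two fractional entries, all moves take place inside it. At the first moment when it has at most one, it therefore has $\lfloor m\rfloor$ entries equal to $1$, and these never change. So $W'$ contains either the whole prefix or at least $\lfloor m\rfloor+1$ of its members. In both cases it contains at least $m$ of them. Summation by parts gives $\av(W')\ge\av(z')$.
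\end{proof}

We now define the rule for Theorem~\ref{thm:lower}. Since $r<r^*(u)$, we can fix a number $\gamma$ with $u/(1-u)<\gamma<\Gamma(r)$. By Definition~\ref{def:gamma}, there is a sequence $\yy=(y_1,\dots,y_L)$ with $t(\yy)^\gamma M_r(\yy)>1$. Let $\sigma\in(0,1)$ satisfy $\sigma^Lt(\yy)^\gamma M_r(\yy)=1$. Define positive functionals $G_L,\dots,G_0$ by
\[
G_L(H)=H(1),\qquad G_{j-1}(H)=\sigma\,y_j^\gamma\,G_j(T_{y_j}H)\quad\text{for } j=L,\dots,1 .
\]
Then $G_0(\id)=1$. The rule selects the committees that maximize
\[
\Phi(W)=\av(W)^\gamma\cdot\max_{0\le j\le L}G_j(H_W).
\]
This is a symmetric, strictly increasing function of the utility vector, and it does not depend on $k$.

Let $W$ be a winning committee in a profile with at least one approval, so that $\Phi(W)>0$. By concavity, $H_W\ge H_W(1)\cdot\id$, and hence $G_0(H_W)\ge H_W(1)=G_L(H_W)$. So the maximum in $\Phi(W)$ is attained at some index $j<L$. We fix such an index.

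\begin{proof}[Proof of the utilitarian guarantee in Theorem~\ref{thm:lower}]
The function $h\mapsto(1-h)(1-h+h/u)^\gamma$ has the value $1$ and the derivative $\gamma(1-u)/u-1>0$ at $h=0$. So we can fix $y\in(0,1)$, depending only on $u$ and $\gamma$, with $y(y+h/u)^\gamma>1$.

Suppose that $\av(W)<u\,\av(O)$ for some committee $O$, and let $z=y\one_W+h\one_O$. Then $\av(z)\ge(y+h/u)\,\av(W)$. Since $z\ge y\one_W$, inequality \eqref{eq:scale} gives $H_z\ge yH_W$. Lemma~\ref{lem:round}, applied to $G_j$, yields a committee $W'$ with
\[
\Phi(W')\ge(1-1/k)^{1+\gamma}\,y\,(y+h/u)^\gamma\,\Phi(W).
\]
For large $k$ this exceeds $\Phi(W)$, a contradiction.
\end{proof}

\begin{proof}[Proof of the representation guarantee in Theorem~\ref{thm:lower}]
Suppose that $\cc(W)<r\,\cc(O)$ for some committee $O$. Let $y=y_{j+1}$ and $z=y\one_W+h\one_O$. Every candidate $c$ satisfies $1-sz_c\le(1-sy\one_W(c))(1-sh\one_O(c))$. Hence a voter $i\in N(O)$ contributes at least
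\[
1-(1-sh)(1-sy)^{w_i}=(1-sh)\big(1-(1-sy)^{w_i}\big)+sh
\]
to $H_z(s)$, and every other voter contributes at least $1-(1-sy)^{w_i}$. Summing over the voters gives
\[
H_z(s)\ge(1-sh)H_W(sy)+sh\,\cc(O)\ge(T_yH_W)(s).
\]
Thus $G_{j+1}(H_z)\ge G_j(H_W)/(\sigma y^\gamma)$. We also have $\av(z)\ge y\,\av(W)$. Lemma~\ref{lem:round}, applied to $G_{j+1}$, yields a committee $W'$ with $\Phi(W')\ge(1-1/k)^{1+\gamma}\,\Phi(W)/\sigma$. Since $\sigma<1$, this is a contradiction for large $k$.
\end{proof}

\section{Proof Details from Section~\ref{sec:explicit}}

We prove Theorem~\ref{thm:product}. Here $\gamma=u/(1-u)$ again, and we write $\rho=\rho(u)$. For $j\ge1$, let
\[
\lambda_j=f(j)-f(j-1)=\int_0^1s^\gamma(1-s)^{j-1}e^{s-1}\,ds .
\]
Then $\rho=\lambda_1\ge\lambda_2\ge\dots>0$ and $j\lambda_j\le f(j)\le1/\gamma$. We read $j\lambda_j$ as $0$ for $j=0$. Integrating the derivative of $\big(1-(1-s)^j\big)s^\gamma e^{s-1}$ over $[0,1]$ gives
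\begin{equation}\label{eq:identity}
j\lambda_j+\gamma f(j)+(\rho-\lambda_{j+1})=\begin{cases}1&\text{if } j\ge1,\\0&\text{if } j=0.\end{cases}
\end{equation}

Let $D=(\gamma+2)\max(1,1/\gamma)$ and $K=(\gamma+2)D^2$. We may assume that $k\ge K$. Let $W$ be a winning committee with the vector $w$, and put $S=\av(W)>0$ and $G=\sum_if(w_i)>0$. The rule maximizes $S^\gamma G$. For $c\in W$ and $d\in C$, define
\begin{align*}
\mathrm{loss}(c)&=\gamma a_c+b_c, &&\text{where } a_c=\frac{|N(c)|}S,\quad b_c=\frac1G\sum_{i\in N(c)}\lambda_{w_i},\\
\mathrm{gain}(d)&=\gamma a_d+b'_d, &&\text{where } a_d=\frac{|N(d)|}S,\quad b'_d=\frac1G\sum_{i\in N(d)}\lambda_{w_i+1}.
\end{align*}
The losses sum to $\gamma+\sum_iw_i\lambda_{w_i}/G\le\gamma+1$. Let $c\in W$ have the smallest loss, so that $\mathrm{loss}(c)\le(\gamma+1)/k$.

We claim that $\mathrm{gain}(d)\le\mathrm{loss}(c)+K/k^2$ for every $d\notin W$. Replacing $c$ by $d$ multiplies $S$ by $1+a_d-a_c$. Since the weights $\lambda_j$ decrease, it multiplies $G$ by at least $1+b'_d-b_c$. If the claim fails, choose $a\in[0,a_d]$ and $b\in[0,b'_d]$ with $\gamma a+b=\mathrm{loss}(c)+K/k^2\le(\gamma+2)/k$. Then $a$, $b$, $a_c$ and $b_c$ all lie in $[0,D/k]\subseteq[0,1/2]$. We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. So the replacement increases $\ln(S^\gamma G)$ by at least
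\[
\gamma\ln(1+a-a_c)+\ln(1+b-b_c)\ge\frac K{k^2}-\frac{(\gamma+1)D^2}{k^2}>0,
\]
which contradicts the optimality of $W$.

Let $O$ be any committee. Match the members of $O\setminus W$ with those of $W\setminus O$, and note that $\mathrm{gain}(d)\le\mathrm{loss}(d)$ for $d\in O\cap W$. By the claim, the total gain of $O$ is at most the total loss of $W$ plus $K/k$. That is,
\begin{equation}\label{eq:local}
\frac{\gamma\,\av(O)}S+\frac1G\sum_{i\in N}|A(i)\cap O|\,\lambda_{w_i+1}\le\gamma+\frac1G\sum_{i\in N}w_i\lambda_{w_i}+\frac Kk .
\end{equation}

\begin{proof}[Proof of the utilitarian guarantee]
Drop the second term on the left of \eqref{eq:local}. The right side is at most $\gamma+1+K/k$. Hence
\[
\av(W)\ge\frac{\gamma}{\gamma+1+K/k}\,\av(O)=\big(u-O(1/k)\big)\,\av(O).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the representation guarantee]
Drop the first term on the left of \eqref{eq:local}, multiply by $G$, and apply \eqref{eq:identity}:
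\begin{align*}
\sum_{i\in N(O)}\lambda_{w_i+1}&\le\sum_{i\in N}\big(\gamma f(w_i)+w_i\lambda_{w_i}\big)+\frac{KG}k\\
&=\cc(W)-\sum_{i\in N}(\rho-\lambda_{w_i+1})+\frac{KG}k .
\end{align*}
The terms $\rho-\lambda_{w_i+1}$ are nonnegative, so we may restrict their sum to $N(O)$. This gives $\rho\,\cc(O)\le\cc(W)+KG/k$. Since $G\le\cc(W)/\gamma$, we conclude that
\[
\cc(W)\ge\frac{\rho}{1+K/(\gamma k)}\,\cc(O)=\big(\rho-O(1/k)\big)\,\cc(O).\qedhere
\]
\end{proof}

\end{document}
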